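\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{definition}[theorem]{\sc Definition}
\newenvironment{remark}{\par\smallskip\noindent{\bf Remark.}}{\par\smallskip}

\newcommand{\K}{{\cal K}}
\newcommand{\G}{{\cal G}}
\newcommand{\Al}{{\cal M}}
\newcommand{\M}{{\bf M}}
\newcommand{\X}{{\bf X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Shannon's Unicity Formula for Group Substitution Ciphers over Large, Randomly Labelled Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Shannon's random cipher model predicts that the key equivocation $H({\bf K}\vert{\bf C}^L)$ equals the key entropy minus the redundancy of the message, until this difference reaches zero at the unicity distance. Borissov and Lee studied the key appearance equivocation $H({\bf K}\vert{\bf M}^L{\bf C}^L)$ when the keys form a group $\K$ of substitutions of $N$ letters. We show that for transitive groups this known-plaintext quantity decides whether Shannon's prediction is right. We assume that $1\ll\log|\K|\ll N$, that $L=O(\log|\K|)$, and that the alphabet carries a random public labelling. The source may have memory, but its redundancy must not be concentrated on a few positions. In this setting we determine the worst-case relative error of the prediction for every sequence of groups. For transitive groups it is the fraction of the key entropy which survives $\delta\log|\K|$ known random letters, in the limit $\delta\to0$. It vanishes for all primitive groups except the alternating and symmetric groups of the alphabet. When it vanishes and every nonidentity key moves at least a fixed fraction of the letters, the key becomes recoverable at the point where the redundancy passes the key entropy, to first order.
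\end{abstract}

\begin{IEEEkeywords}
key equivocation, key appearance equivocation, unicity distance, substitution ciphers, permutation groups.
\end{IEEEkeywords}

\section{Introduction}

Shannon \cite{Sha} proposed that, for a source with redundancy $D$ per letter, the key equivocation of a cipher should behave as
\begin{equation}\label{shannon}
H({\bf K}\vert{\bf C}^L)\approx\max\{H({\bf K})-LD,\,0\},
\end{equation}
so that about $H({\bf K})/D$ letters of cryptogram determine the key. He derived this for a random cipher, in which different keys give independent decipherments. Hellman \cite{Hel}, and later Beauchemin and Brassard \cite{BB}, showed that this model is conservative. The opposite inequality, which says that a given cipher leaks its key as fast as (\ref{shannon}) predicts, is not true in general.

The later work on substitution ciphers mainly concerns the tail of the curve. Blom \cite{Bl1}, \cite{Bl2} bounded the key equivocation of simple substitution ciphers and of pure ciphers, and Sgarro \cite{Sg} studied error probabilities. Dunham \cite{Du} used the key appearance equivocation as a measure of strength against known plaintext. Borissov and Lee \cite{BL} found its exponential rate of decay, as $L\to\infty$, for an arbitrary fixed group of keys.

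Thresholds of the form (\ref{shannon}) are known for some particular groups in statistical alignment problems. Romanov, Bendory and Ordentlich \cite{RBO} treated cyclic shifts of a Gaussian signal. Wu, Xu and Yu \cite{WXY} treated the symmetric group acting on the edges of dense random graphs, and Ding and Du \cite{DD} found the different threshold that governs sparse graphs. These proofs use the structure of the particular group and the independence of the observations. We know of no earlier criterion for (\ref{shannon}) that applies to general key groups.

Here we give such a criterion for large alphabets. The key group $\K$ is arbitrary, subject to $1\ll\log|\K|\ll N$, where $N$ is the size of the alphabet. Messages have length $O(\log|\K|)$, and the source may have memory but must be \emph{diffuse}: its redundancy is not carried by a few positions. Some independence between source and group is also needed, since a $\K$-invariant source leaks nothing. We obtain it by labelling the alphabet with one public random substitution. We find the exact worst-case error of Shannon's prediction, and for transitive groups we express it through the key appearance equivocation.

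The proof borrows three ideas: Shearer's entropy inequality \cite{CGFS}, sample compression \cite{LW}, and the comparison of the true key with a sample from the posterior, which is standard for planted models (see \cite{LPRZ}). Its main steps are to cover the fixed letters of a key by the short orbits of the stabilizer of a few message letters, and to make Shearer's inequality stable under small changes of the index set.

Section II contains the bounds, the criterion and the theorem on the unicity distance. Section III applies them to primitive groups, memoryless sources, and affine and transposition ciphers, and shows by examples why the hypotheses are there. Section IV concludes.

\section{Lower and Upper Bounds for the Key Equivocation}

Let $\Al=\{1,\ldots,N\}$ and let $\K$ be a subgroup of the symmetric group ${\cal S}_\Al$, with identity $1$. Substitutions act on words letter by letter. We write $F(g)$ for the fixed set of $g$, and $St({\bf x})$ for the subgroup of $\K$ fixing every letter of a word ${\bf x}$. Logarithms are natural, $z_+=\max\{z,0\}$, $[L]=\{1,\ldots,L\}$, and $C$ denotes absolute constants. We put
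\[
\lambda=\log|\K|.
\]

A source is any distribution $P$ of a message $\M=(M_1,\ldots,M_L)\in\Al^L$. A \emph{labelling} is a publicly known $\tau\in{\cal S}_\Al$. The labelled message is $\X=\tau\M$, and the cryptogram is $\pi\X$, where the key $\pi$ is uniform on $\K$ and independent of $\M$. We denote the key equivocation $H({\bf K}\vert{\bf C}^L)$ under the labelling $\tau$ by $H_\tau$. When $\tau$ is random, it is uniform and independent of message and key.

For independent equiprobable letters $x_1,\ldots,x_t$, the key appearance equivocation is, by \cite{BL},
\[
A(t)=H({\bf K}\vert{\bf M}^t{\bf C}^t)=\E\log|St(x_1\ldots x_t)|.
\]

We use Shearer's inequality in the following form. If a random set $I$ contains each index with probability $p$, then the average over $I$ of $H(Y_i:i\in I)$ is at least $pH(Y_1,\ldots,Y_n)$. The same holds for conditional entropies. We also use repeatedly that $\E\max_jY_j\le u^{-1}\log\sum_j\E e^{uY_j}$ for $u>0$.

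\begin{definition}
For a subgroup $\G\le\K$ and $m>0$, let $\theta_m(\G)$ be the fraction of letters whose $\G$-orbit has at most $e^m$ elements. The \emph{defect} of $\K$ is
\[
\Gamma(m)=\max_{\G\le\K}\{\log|\G|-(1-\theta_m(\G))\lambda\}.
\]
\end{definition}

The defect is nonnegative and nondecreasing in $m$. Recall that a \emph{base} is a word with trivial stabilizer.

\begin{lemma}\label{defect}
For every $t\ge1$ we have $\Gamma(m)\ge A(t)-\lambda^2/(tm)$. If $\K$ is transitive and has a base of length $b$, then also
\[
\Gamma(m)\le A(t)+tm\qquad\mbox{and}\qquad A(t)\le(1-1/b)^t\lambda.
\]
\end{lemma}

\begin{IEEEproof}
Let $\G=St(x_1\ldots x_t)$ and let $x$ be a further uniform letter. Then $A(t)-A(t+1)=\E\log|\G x|$. These differences do not increase with $t$, so this one is at most $\lambda/t$. Hence $\E(1-\theta_m(\G))\le\lambda/(tm)$, which gives the first inequality.

Now let $\K$ be transitive and let $\G$ be any subgroup. Let $T$ be the union of its orbits of size at most $e^m$, and $\theta=|T|/N$. Fix ${\bf x}\in\Al^t$, take $g$ uniform in $\K$, and put $I=\{i:gx_i\in T\}$. Each $i$ lies in $I$ with probability $\theta$. Since $H(\pi{\bf x}_I)=\lambda-\log|St({\bf x}_I)|$ for each fixed $I$, Shearer's inequality gives
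\[
\E_g\log|St({\bf x}_I)|\le(1-\theta)\lambda+\theta\log|St({\bf x})|.
\]
The group $St({\bf x}_I)$ is conjugate to $St(g{\bf x}_I)$, which contains a subgroup of $\G$ of index at most $e^{tm}$. Averaging over ${\bf x}$, we get $\log|\G|-tm\le(1-\theta)\lambda+A(t)$.

The last inequality is an averaged form of Blaha's argument for greedy bases \cite{Bla}. If ${\bf z}$ is a base, then so is $g{\bf z}$ for $g\in\K$, and therefore $|\G|\le\prod_i|\G gz_i|$. Averaging the logarithm over $g$ gives $\log|\G|\le b\,\E_x\log|\G x|$. Thus $A(t)-A(t+1)\ge A(t)/b$.
\end{IEEEproof}

We turn to the source.

\begin{definition}
The \emph{redundancy} of a word ${\bf m}$ on the positions $I\subseteq[L]$ is
\[
r_I({\bf m})=\log\big(N^{|I|}\Pr(\M_I={\bf m}_I)\big),
\]
and $r=r_{[L]}$. We put
\[
\Phi=\E\,(\lambda-r(\M))_+,\qquad Q_\kappa=\E\max_{I\subseteq[L]}\{r_I(\M)-\kappa|I|\}.
\]
\end{definition}

The mean $\E r(\M)=L\log N-H(\M)$ is Shannon's total redundancy. So $\Phi$ is the right side of (\ref{shannon}), written in a form that does not require $r(\M)$ to be concentrated. The quantity $Q_\kappa\ge0$ measures the redundancy in excess of $\kappa$ per letter in the most predictable part of the message.

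The bounds involve parameters $\kappa$ and $\ep$ such that
\begin{equation}\label{range}
\kappa\ge1,\qquad 0<\ep\le\frac1{100},\qquad\lambda\le\kappa L,\qquad\ep^{-12}\le L\le N\exp(-\kappa\ep^{-5}).
\end{equation}
These conditions imply $L^2/N\le\ep^{10}L$ and $\ep^{10}L\ge1$. Put $w=\kappa\ep^{-4}$ and
\[
f_\M(I)=\max_{J\subseteq[L]}\{r_J(\M)-w|I\triangle J|\}.
\]
Adding or deleting one position changes $f_\M$ by at most $w$. Let $\varphi_\M(\theta)$ be the mean of $f_\M(I)$ when $I$ contains each position independently with probability $\theta$.

\begin{lemma}\label{robust}
Assume (\ref{range}) and $Q_\kappa\le\kappa L$. Then
\[
\E\max_{0\le\theta\le1}\{\varphi_\M(\theta)-\theta r(\M)\}\le Q_\kappa+C\ep\kappa L.
\]
\end{lemma}

\begin{IEEEproof}
We omit the argument $\M$. We have $\E\max_Ir_I\le2\kappa L$. Since $\E e^{-r_I}\le1$, we also have $\E\max_I(-r_I)\le L\log2$. As $r_\emptyset=0$, it follows that
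\begin{equation}\label{osc}
\E|r|\le\E(\max_Ir_I-\min_Ir_I)\le3\kappa L.
\end{equation}
Rounding $\theta$ to a multiple of $1/L$ changes $\varphi(\theta)-\theta r$ by at most $w+|r|/L$, whose mean is at most $C\ep\kappa L$. So it suffices to bound $\E[\varphi(\Theta)-\Theta r]$ for a function $\Theta$ of $\M$ with values in $\{0,1/L,\ldots,1\}$.

Let $k=\lceil\ep^{-2}\log(1/\ep)\rceil$. Given $\M$, draw independent sets $I_1,\ldots,I_k$, each containing every position independently with probability $\Theta$. Let $J_j$ attain the maximum in $f(I_j)$. Then $w|I_j\triangle J_j|\le r_{J_j}-r_{I_j}$, so $\E|I_j\triangle J_j|\le3\ep^4L$ by (\ref{osc}). Let $U$ be the set of positions lying in more than $(\Theta+\ep)k$ of the $J_j$. By Hoeffding's inequality,
\[
\E|U|\le Le^{-2k\ep^2}+3k\ep^4L\le C\ep L.
\]
Let $Z$ consist of $\Theta$ and all the $I_j$ and $J_j$. Given $\Theta$, the $I_j$ are independent of $\M$. So, with $h_2$ the binary entropy function, the mutual information of $Z$ and $\M$ satisfies
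\[
{\rm I}(Z;\M)\le H(\Theta)+\sum_jH(I_j\triangle J_j)\le\log(L+1)+kL\,h_2(3\ep^4)\le C\ep L.
\]

Fix a value $z$ of $Z$ and put $\rho(J)=|J|\log N-H(\M_J\vert Z=z)$. This function is nonnegative and nondecreasing in $J$. Let $p=\min\{1,\Theta+\ep\}$. For uniform $j$, the set $J_j\setminus U$ contains each position outside $U$ with probability at most $p$. Enlarge it at random so that all these probabilities equal $p$. Shearer's inequality, conditional on $\M_U$, then gives
\begin{equation}\label{condsh}
\frac1k\sum_j\rho(J_j)\le\frac1k\sum_j\rho(J_j\cup U)\le\rho(U)+p\,\rho([L]).
\end{equation}
For every $J$, the difference $\rho(J)-\E[r_J\vert Z=z]$ is the divergence of the conditional law of $\M_J$ from its unconditional law. It lies between $0$ and its value for $J=[L]$, and the latter has mean ${\rm I}(Z;\M)$. Taking expectations in (\ref{condsh}), we obtain
\[
\E\varphi(\Theta)\le\frac1k\sum_j\E r_{J_j}\le\E r_U+\E[pr]+2\,{\rm I}(Z;\M).
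\]
Finally, $\E r_U\le Q_\kappa+\kappa\E|U|$ and $\E[pr]\le\E[\Theta r]+\ep\E|r|$.
\end{IEEEproof}

For $g\in\K$ put
\[
\M^g=\tau^{-1}g\X,\qquad\mu(g)=P(\M^g)\Big/\sum_{g'\in\K}P(\M^{g'}).
\]
The key $\pi g^{-1}$ deciphers the cryptogram to $\M^g$, and its posterior probability is $\mu(g)$. From now on $h$ denotes a random element drawn from $\mu$. Then
\begin{equation}\label{post}
H_\tau=\E[\log(1/\mu(1))\,\vert\,\tau]=\E[\log(1/\mu(h))\,\vert\,\tau].
\end{equation}
Since $\M^h$ is a sample from the posterior law of the message, the pair $(\M^h,h\X)$ has the same distribution as $(\M,\X)$. Let $V$ be the set of positions whose letter occurs more than once in $\X$, or equivalently in $\M$.

\begin{definition}
A \emph{rule} is a pair $(B,T)$, where $B\subseteq[L]$, $|B|\le\ep^{11}L$, and $T$ is a map from $\Al^B$ to subsets of $\Al$. Given $\X$, the rule \emph{covers} $g\in\K$ if $B\cap V=\emptyset$, $g\X_B=\X_B$, and $T(\X_B)$ contains every letter $X_i$ with $i\notin V$ that is fixed by $g$.
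\end{definition}

\begin{lemma}\label{main}
Assume (\ref{range}) and $Q_\kappa\le\kappa L$, and let $\tau$ be random. Fix a family of at most $\exp(\ep^{10}L)$ rules. Suppose that the following are given as functions of $\X$: a set $\K_\X\subseteq\K$; numbers $a(g)$ with $\sum_{g\in\K_\X}e^{-a(g)}\le1$; and, for each $g\in\K_\X$, a rule $(B,T)$ of the family that covers $g$. Write $T_g=T(\X_B)$. Then there is a random variable $\Xi\ge0$ with $\E\Xi\le Q_\kappa+C\ep\kappa L$ such that, whenever $h\in\K_\X$,
\[
0\le\log\frac1{\mu(h)}\le a(h)-\Big(1-\frac{|T_h|}N\Big)r(\M^h)+\Xi.
\]
\end{lemma}

\begin{IEEEproof}
Form $\tilde\X$ from $\X$ by replacing the letters in the positions $V$ with new independent uniform letters. Given $\M$, the other letters of $\X$ are a uniform sample without replacement. Hence the conditional law of $\tilde\X$ has density at most $(1-L/N)^{-L}\le e^{2L^2/N}$ with respect to the uniform law on $\Al^L$.

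\emph{Step 1: coincidences are rare.} Let $n_0$ be the number of $j$ with $M_j\in\{M_1,\ldots,M_{j-1}\}$, so that $|V|\le2n_0$. For a uniform word the mean of $(N/L)^{n_0}$ is at most $2^L$. The divergence of $P$ from the uniform law is $\E r$, so the variational formula for divergence gives
\[
\log(N/L)\,\E n_0\le\E r+L\le3\kappa L.
\]

For $g\in\K$, let $c(g)$ count the $i\notin V$ such that $gX_i=X_j$ for some $j\ne i$. Let $n(g)$ count the $j$ such that $\tilde X_j=g^{\pm1}\tilde X_i$ for some $i<j$. At most $|V|$ of the positions counted by $c(g)$ have $j\in V$. Charge each of the others to $\max\{i,j\}$. No position is charged more than twice, so $c(g)\le|V|+2n(g)$. For a uniform word the mean of $(N/L)^{n(g)}$ is at most $3^L$. Therefore
\[
\log(N/L)\,\E\max_gn(g)\le\lambda+L\log3+2L^2/N\le4\kappa L.
\]
Since $\log(N/L)\ge\kappa\ep^{-5}$, we conclude that
\begin{equation}\label{coinc}
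w\,\E\big(|V|+\max_gc(g)\big)\le C\ep\kappa L.
\end{equation}

\emph{Step 2: no rule selects more than its share of the redundancy.} Let $\Delta(\M,\X)$ be the positive part of the maximum, over the rules of the family with $B\cap V=\emptyset$, of
\[
f_\M(\{i:X_i\in T(\X_B)\})-\frac{|T(\X_B)|}N\,r(\M).
\]
Fix $\M$, and for each rule put
\[
Y=f_\M(\{i:\tilde X_i\in T(\tilde\X_B)\})-\varphi_\M(|T(\tilde\X_B)|/N)-w|B|.
\]
Suppose for a moment that $\tilde\X$ is uniform, and condition on $\tilde\X_B$. The events $\tilde X_i\in T(\tilde\X_B)$, $i\notin B$, are then independent with probability $|T(\tilde\X_B)|/N$. So $Y$ has nonpositive mean, and the bounded differences inequality \cite{McD} gives $\E e^{uY}\le\exp(u^2w^2L/8)$ for $u>0$. Take $u=\ep^5/w$ and return to the true law of $\tilde\X$. We get
\[
\E\max Y_+\le\frac w{\ep^5}\Big(1+\ep^{10}L+\frac{2L^2}N+\frac{\ep^{10}L}8\Big)\le C\ep\kappa L.
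\]
As $\X$ and $\tilde\X$ agree outside $V$,
\[
\Delta\le w|V|+w\ep^{11}L+\max Y_++\max_\theta\{\varphi_\M(\theta)-\theta r(\M)\}.
\]
The last term is nonnegative, as one sees by taking $\theta=0$. Lemma~\ref{robust} and (\ref{coinc}) now give
\begin{equation}\label{delta}
\E\Delta(\M,\X)\le Q_\kappa+C\ep\kappa L.
\end{equation}

\emph{Step 3: the other letters are deciphered at random.} For $g\in\K_\X$ put
\[
I(g)=\{i:gX_i\in T_g\},\qquad J(g)=I(g)\cup V\cup\{i:gX_i\in\{X_1,\ldots,X_L\}\}.
\]
Since the rule covers $g$, we have $|J(g)\setminus I(g)|\le|V|+c(g)$. Define
\[
W(g)=\exp\{-a(g)+r(\M^g)-r_{J(g)}(\M^g)\},
\]
with $W(g)=0$ if $P(\M^g)=0$ or $g\notin\K_\X$.

Write $J=J(g)$ and $s=L-|J|$, and condition on $\M$, $\X$ and $\M^g_J$. This fixes $\tau^{-1}$ on the letters of $\X$ and of $g\X_J$, and leaves it uniform elsewhere. The $s$ letters $gX_i$, $i\notin J$, are distinct and are not among these. So each value of the remaining part of $\M^g$ has probability at most $(N-2L)^{-s}$. The sum of $\exp(r-r_J)$ over all values of this part is at most $N^s$. Hence
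\[
\E\frac{W(h)}{\mu(h)}\le\E\sum_gW(g)\le(1-2L/N)^{-L}\le e^{4L^2/N}.
\]
By Jensen's inequality,
\begin{equation}\label{ratio}
\E\Big(\log\frac{W(h)}{\mu(h)}\Big)_+\le1+\frac{4L^2}N\le C\ep\kappa L.
\end{equation}

\emph{Step 4: conclusion.} For $h\in\K_\X$ we have
\[
\log\frac1{\mu(h)}=\log\frac{W(h)}{\mu(h)}+a(h)-r(\M^h)+r_{J(h)}(\M^h).
\]
The word $h\X$ has the same set $V$ as $\X$, and it agrees with $\X$ on the set $B$ of the rule covering $h$. Therefore
\begin{align*}
r_{J(h)}(\M^h)&\le f_{\M^h}(I(h))+w(|V|+c(h))\\
&\le\frac{|T_h|}N\,r(\M^h)+\Delta(\M^h,h\X)+w(|V|+c(h)).
\end{align*}
We take
\[
\Xi=\Big(\log\frac{W(h)}{\mu(h)}\Big)_++\Delta(\M^h,h\X)+w\big(|V|+\max_gc(g)\big).
\]
Since $(\M^h,h\X)$ is distributed as $(\M,\X)$, the bound on $\E\Xi$ follows from (\ref{coinc}), (\ref{delta}) and (\ref{ratio}).
\end{IEEEproof}

We can now prove the main inequality.

\begin{theorem}\label{Th1}
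For every group $\K$, every source and every labelling, $H_\tau\ge\Phi-1$. If (\ref{range}) holds, then
\[
\E_\tau H_\tau\le\Phi+\Gamma(\kappa\ep^{-11})+Q_\kappa+C\ep\kappa L.
\]
If in addition $\K$ is transitive, then
\[
\E_\tau H_\tau\le\Phi+A(\lceil\ep^{12}L\rceil)+Q_\kappa+C\ep\kappa L.
\]
\end{theorem}

\begin{remark}
The lower bound holds for each $\tau$, so Markov's inequality turns the upper bounds into statements about most labellings. Also, appending independent uniform letters to the message changes neither the posterior of the key, nor $r(\M)$, nor $Q_\kappa$. Thus a short message may be padded to meet the lower bounds on $L$ in (\ref{range}).
\end{remark}

\begin{IEEEproof}
Let $Y$ be $N^L$ times the probability of the observed cryptogram. Then $\E(1/Y)\le1$, and $\log(1/\mu(1))=\lambda-r(\M)+\log Y$. This quantity is nonnegative, so it is at least $(\lambda-r(\M))_+-1/Y$. The lower bound follows from (\ref{post}).

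For the upper bound we may assume $Q_\kappa\le\kappa L$, because $H_\tau\le\lambda\le\kappa L$. Put $m=\kappa\ep^{-11}$. For each $B\subseteq[L]$ with $|B|\le\ep^{11}L$, take the rule in which $T(\X_B)$ is the union of the orbits of $St(\X_B)$ of size at most $e^m$. The number of these rules is at most
\[
(e\ep^{-11})^{\ep^{11}L}\le\exp(\ep^{10}L).
\]

Given $g\in\K$, start with $B=\emptyset$. As long as some $i\notin V$ has $gX_i=X_i$ and $X_i\notin T(\X_B)$, add the least such $i$ to $B$. Each step divides $|St(\X_B)|$ by more than $e^m$, so there are at most $\lambda/m\le\ep^{11}L$ steps. The final rule covers $g$. For the final $B$ put
\[
\G_g=St(\X_B),\qquad a(g)=\log|\G_g|+\ep^{10}L.
\]
Since $g\in\G_g$, a given $B$ arises from at most $|St(\X_B)|$ keys. Thus $\sum_ge^{-a(g)}\le1$. Lemma~\ref{main} with $\K_\X=\K$, and the definition of the defect, give
\begin{equation}\label{pointwise}
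0\le\log\frac1{\mu(h)}\le(1-\theta_m(\G_h))(\lambda-r(\M^h))+\Gamma(m)+\ep^{10}L+\Xi.
\end{equation}
The first term on the right is at most $(\lambda-r(\M^h))_+$, whose mean is $\Phi$. Taking expectations proves the general upper bound. For transitive $\K$, apply Lemma~\ref{defect} with $t=\lceil\ep^{12}L\rceil$, for which $tm\le2\ep\kappa L$.
\end{IEEEproof}

In the rest of this section we consider sequences of groups and sources with
\begin{equation}\label{regime}
N\to\infty,\qquad\lambda\to\infty,\qquad\lambda=o(N),
\end{equation}
and we put
\[
\gamma=\lim_{m\to\infty}\limsup_{N\to\infty}\frac{\Gamma(m)}\lambda.
\]

\begin{definition}
A sequence of sources is \emph{diffuse} if $L=O(\lambda)$ and $\lim_{\kappa\to\infty}\limsup_{N\to\infty}Q_\kappa/\lambda=0$.
\end{definition}

There is a simple sufficient condition. Let $\iota_i=\log(NP(M_i\vert M_1\ldots M_{i-1}))$. For each $I$,
\[
\E\exp\Big(r_I(\M)-\sum_{i\in I}\iota_i\Big)=\sum_{{\bf m}:P({\bf m})>0}\Pr(\M_I={\bf m}_I)\prod_{i\notin I}P(m_i\vert m_1\ldots m_{i-1})\le1.
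\]
Hence $\E\max_I\{r_I-\sum_{i\in I}\iota_i-\kappa|I|\}\le L\log(1+e^{-\kappa})$, and so
\begin{equation}\label{suff}
Q_{2\kappa}\le\sum_i\E(\iota_i-\kappa)_++Le^{-\kappa}.
\end{equation}
In particular, sources of length $O(\lambda)$ with uniformly bounded $\E\iota_i^2$ are diffuse, whatever their memory.

\begin{theorem}\label{Th2}
Assume (\ref{regime}). The supremum, over all diffuse sequences of sources, of
\[
\limsup_{N\to\infty}\frac{\E_\tau|H_\tau-\Phi|}\lambda
\]
equals $\gamma$. If the groups are transitive, then
\[
\gamma=\lim_{\delta\to0}\limsup_{N\to\infty}\frac{A(\lceil\delta\lambda\rceil)}\lambda.
\]
\end{theorem}

\begin{IEEEproof}
By the lower bound of Theorem~\ref{Th1}, $|H_\tau-\Phi|\le H_\tau-\Phi+2$. Pad the messages so that $\lambda\le L=O(\lambda)$. For fixed $\kappa$ and $\ep$, condition (\ref{range}) holds for large $N$. Apply Theorem~\ref{Th1}, and let $N\to\infty$, then $\ep\to0$, then $\kappa\to\infty$. This shows that the supremum is at most $\gamma$.

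Conversely, fix $m$ and $\kappa$. Take the memoryless source which is uniform on $q=\lceil Ne^{-\kappa}\rceil$ letters, and put $D=\log(N/q)$ and $L=\lceil\lambda/D\rceil$. Then $D\to\kappa$, $Q_\kappa=0$ and $\Phi=0$. Let $\G$ attain $\Gamma(m)$, and put $\theta=\theta_m(\G)$. Revealing the coset $\pi\G$ does not increase the equivocation, so we may take the key uniform on $\G$.

Let $S$ be the labelled support of the source. The $\G$-orbit $O$ of a cryptogram letter is independent of the key. So the mutual information between the key and one such letter is at most
\[
\sum_O\frac{|O\cap S|}q\log\frac{|O|}{|O\cap S|}.
\]
The orbits of size at most $e^m$ contribute at most $m$. Let $p$ be the fraction of $S$ in the other orbits. By the log-sum inequality, these contribute at most
\[
pD+p\log\frac{1-\theta}p\le pD+1-\theta-p.
\]
Now $\E_\tau p=1-\theta$, and the cryptogram letters are independent given the key. Hence
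\[
\E_\tau H_\tau\ge\log|\G|-L(m+(1-\theta)D)\ge\Gamma(m)-D-mL.
\]
Divide by $\lambda$, and let $N$, then $\kappa$, then $m$ tend to infinity. This shows that the supremum is at least $\gamma$.

The last assertion follows from the two bounds on $\Gamma(m)$ in Lemma~\ref{defect}, with $t=\lceil\delta\lambda\rceil$.
\end{IEEEproof}

An equivocation of $o(\lambda)$ does not yet mean that the key is determined. For that we need
\[
R=\max_{g\ne1}|F(g)|/N,
\]
which is the rate found in \cite{BL}, taken for equiprobable letters. Let $p_\tau$ be the largest probability with which the key can be guessed from the cryptogram.

\begin{theorem}\label{Th3}
Assume (\ref{regime}), $\gamma=0$ and $\limsup R<1$. For every diffuse sequence of sources and every fixed $\eta>0$,
\[
\Pr\{r(\M)\ge(1+\eta)\lambda\}-o(1)\le\E_\tau p_\tau\le\Pr\{r(\M)\ge(1-\eta)\lambda\}+o(1).
\]
\end{theorem}

\begin{IEEEproof}
A guessing procedure assigns one key, and hence one message, to each of the $N^L$ cryptograms. If that message has $r<(1-\eta)\lambda$, the pair of key and message has probability at most $e^{-\eta\lambda}N^{-L}$. This gives the upper bound.

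For the lower bound, guess by sampling from the posterior. The guess is right when $h=1$. The event ${\cal E}=\{r(\M^h)\ge(1+\eta)\lambda\}$ has the probability which appears on the left. So it suffices to prove that $\Pr({\cal E},h\ne1)\to0$.

Pad the messages so that $\lambda\le L=O(\lambda)$, and fix $\xi\in(0,1)$. Since the sources are diffuse, there are constants $\kappa_2\ge1$ and $\ep_2\le1/100$ such that, for large $N$,
\[
Q_{\kappa_2}+C\ep_2\kappa_2L+\ep_2^{10}L\le\xi\lambda,
\]
where $C$ is the constant of Lemma~\ref{main}. Put $\beta=\ep_2^{10}/3$. Choose $\kappa_1$ and $\ep_1\le\ep_2/2$ in the same way, with $\xi\beta$ in place of $\xi$. Let $m$ and $\G_g$ be as in the proof of Theorem~\ref{Th1}, for the parameters $\kappa_1,\ep_1$. Since $\gamma=0$, we have $\Gamma(m)\le\xi\beta\lambda$ for large $N$.

Suppose first that ${\cal E}$ holds and $\theta_m(\G_h)\le1-\beta$. Then (\ref{pointwise}) gives
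\[
\beta\eta\lambda\le\Gamma(m)+\ep_1^{10}L+\Xi.
\]
By Markov's inequality, this has probability at most $2\xi/\eta$.

It remains to treat the set $\K_\X$ of those $g\ne1$ with $\theta_m(\G_g)>1-\beta$. For them
\[
\log|\G_g|\le\beta\lambda+\Gamma(m)\le2\beta L.
\]
Fix an ordering of $\K$. For $|B|\le\ep_1^{11}L$ and $1\le j\le e^{2\beta L}$, take the rule in which $T(\X_B)$ is the fixed set of the $j$th element of $St(\X_B)$, or the empty set if there is no such element. There are at most $\exp(\ep_1^{10}L+2\beta L)\le\exp(\ep_2^{10}L)$ of these rules. Each $g\in\K_\X$ is covered by one of them with $T_g=F(g)$, and different keys correspond to different pairs $(B,j)$.

So Lemma~\ref{main} applies with the parameters $\kappa_2,\ep_2$ and with $a(g)=\ep_2^{10}L$. Call the resulting variable $\Xi'$. If ${\cal E}$ holds and $h\in\K_\X$, then
\[
(1-R)\lambda\le\ep_2^{10}L+\Xi',
\]
which has probability at most $\xi/(1-R)$. Since $\xi$ is arbitrary, the theorem follows.
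\end{IEEEproof}

\section{Applications}

We give three applications, followed by examples which mark the limits of the theorems.

1. \emph{Primitive groups.} Let $\K$ be primitive and not contain the alternating group ${\cal A}_\Al$. Halasi, Liebeck and Mar\'oti \cite[Theorem 1.1 and Corollary 1.3]{HLM}, sharpening \cite{DHM}, proved that the least length $b$ of a base satisfies
\[
b\le2\lambda/\log N+24\qquad\mbox{and}\qquad b\le\max\{\sqrt N,25\}.
\]
These results depend on the classification of finite simple groups. Since $\log N\le\lambda\le b\log N$, condition (\ref{regime}) holds as $N\to\infty$, and $b\le26\lambda/\log N$. Lemma~\ref{defect} with $t=jb$ gives
\begin{equation}\label{prim}
\frac{\Gamma(m)}\lambda\le e^{-j}+\frac{26jm}{\log N}\qquad(j=1,2,\ldots).
\end{equation}
Hence $\gamma=0$. \emph{For every sequence of such groups and every diffuse sequence of sources, $H_\tau=\Phi+o(\lambda)$ for all but a vanishing fraction of the labellings.}

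Liebeck and Saxl \cite{LS} proved that a primitive group has $R\le2/3$ unless ${\cal A}_n^s\le\K\le{\cal S}_n\wr{\cal S}_s$ in the product action on $s$-tuples of $k$-subsets of an $n$-set. So Theorem~\ref{Th3} applies to all primitive groups outside this family.

There is also an explicit bound, which allows the redundancy per letter to grow. If $1\le\kappa\le\log N$ and $\lambda/\kappa\le L\le N^{2/3}$, then for every source
\begin{equation}\label{rate}
\E_\tau H_\tau\le\Phi+Q_\kappa+C\kappa L\Big(\frac\kappa{\log N}\Big)^{1/13}.
\end{equation}
To see this, put $\ep=(\kappa/\log N)^{1/13}$. If $\ep>1/100$, the bound is trivial. Otherwise (\ref{range}) holds, and (\ref{prim}) with $j=\lceil\log(1/\ep)\rceil$ gives $\Gamma(\kappa\ep^{-11})\le C\ep\lambda$.

2. \emph{Memoryless sources.} Let $\K$ be as in the first application. Take a memoryless source whose redundancy per letter $D=\log N-H(M_1)$ is bounded away from zero, and for which $\E\iota_1^2$ is bounded. For $L=O(\lambda)$ it is diffuse by (\ref{suff}), and $r(\M)$ has mean $LD$ and variance $O(L)$. So, for almost all labellings,
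\begin{equation}\label{line}
H({\bf K}\vert{\bf C}^L)=\max\{H({\bf K})-LD,\,0\}+o(H({\bf K})).
\end{equation}
Outside the exceptional family above, the probability of recovering the key tends to $0$ for $L\le(1-\eta)H({\bf K})/D$, and to $1$ for $L\ge(1+\eta)H({\bf K})/D$, again for almost all labellings.

Suppose now that the letter distribution is drawn uniformly from the probability simplex. Its law is invariant under relabelling, so no labelling is needed. The probabilities are proportional to independent exponential variables. By the law of large numbers, $\E\iota_1^2$ converges in probability to a finite limit, and $D$ converges in probability to $\int_0^\infty xe^{-x}\log x\,dx=0.4227\ldots$. Thus (\ref{line}) holds for almost all memoryless sources, and outside the exceptional family the unicity distance is $(2.365\ldots+o(1))\log|\K|$.

Finally, let the letters be uniform on a subset of the alphabet, with $1\le D=o(\log N)$ and $L=O(\lambda/D)$. Then $Q_D=0$, and (\ref{rate}) with $\kappa=D$, applied after padding, again gives (\ref{line}).

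3. \emph{Affine and transposition ciphers.} These extend the last two examples of \cite{BL}, and they need no classification. The group of invertible affine maps of $\mathbb F_q^n$ is transitive and has a base of length $n+1$. Its order lies between $N^{(n+1)/2}$ and $N^{n+1}$, where $N=q^n$. So (\ref{regime}) and (\ref{prim}) hold as $N\to\infty$. Also $R\le1/q$.

Next let ${\cal S}_d$ permute the places of the $N=q^d$ blocks of length $d$, where $q\ge2$ and $d\to\infty$. The labelling now acts on blocks. This group is not transitive. A key with $d-j$ cycles fixes a fraction $q^{-j}$ of the blocks, so $R=1/q$. At most $d^{2j}$ keys have more than $d-j$ cycles. If $\theta_m(\G)\ge\beta$, then $\G$ has at least $\beta e^{-m}N$ orbits, and the orbit-counting lemma gives
\[
\beta e^{-m}\le d^{2j}/|\G|+2^{-j}\qquad(j=1,2,\ldots).
\]
For fixed $\beta$ and $m$ this forces $|\G|\le d^{O(1)}$. Hence $\Gamma(m)\le\beta\lambda+O(\log d)$, and $\gamma=0$.

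In both cases Shannon's prediction has vanishing relative error by Theorem~\ref{Th2}, and Theorem~\ref{Th3} applies.

4. \emph{Limits of the results.} Some bound on $\lambda$ in terms of $N$ is necessary. For $\K={\cal S}_\Al$, $N$ even, and letters uniform on half of the alphabet, the equivocation never falls below $2\log((N/2)!)=(1-o(1))\lambda$.

Transitivity alone does not give $\gamma=0$. Let $\K=(\mathbb Z_2\wr\mathbb Z_n)\times\mathbb Z_n$ act on $2n\cdot n$ letters. Then (\ref{regime}) holds. The subgroup $\mathbb Z_2^n$ has orbits of size two and carries almost all of the key entropy, so $\gamma=1$.

The remaining two hypotheses are needed even for primitive groups. Let ${\cal S}_n$ act on pairs, so that $\lambda\sim n\log n$, and let the letters be uniform on a subset, with redundancy $D$. Under a random labelling the distinct letters of $\X$ are the edges of a random graph with at most $L$ edges. Even known plaintext does not distinguish keys which differ by a permutation of its isolated vertices.

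If $D>2$ is constant and $\eta$ is small, the number of isolated vertices tends to infinity at $L=(1+\eta)\lambda/D$. So the condition on $R$ cannot be omitted from Theorem~\ref{Th3}. If $D\sim\alpha\log N$ with $0<\alpha<1$, then $L=\lceil\lambda/D\rceil=O(n)$ letters leave a positive fraction of the vertices isolated. In this case $\Phi=0$, while $\E_\tau H_\tau$ is a positive fraction of $\lambda$. So diffuseness cannot be omitted from Theorem~\ref{Th2}, and the range $D=o(\log N)$ in the second application is best possible for primitive groups as a class.

\section{Conclusions}

Over a large, randomly labelled alphabet, a transitive group cipher follows Shannon's equivocation curve for all diffuse sources exactly when $o(H({\bf K}))$ known random letters reveal all but $o(H({\bf K}))$ of the key entropy. The key appearance equivocation, which was introduced to measure strength against known plaintext, therefore also governs the ciphertext-only attack. The results concern an opponent with unlimited computing power and a typical labelling. They do not provide an efficient attack, and they do not cover a prescribed labelling or a fixed small alphabet.

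\end{document}
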